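# When Do Multiplicities Count? The Exact Worst-Case Error of Balanced Truncation for Switched Linear Systems of Bounded Stiffness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The balanced truncation error bound for switched linear systems counts a repeated neglected singular value once. Inexact Gramians can split such a value into a cluster, and the bound then counts every member. We determine what a cluster really costs.

For positive definite common Gramians that satisfy the Lyapunov inequalities with a decay margin, we find the worst-case $L_2$ error exactly. It is a function of the set of neglected singular values and of one stiffness number $\kappa$, which involves no singular value gaps. It never exceeds the classical bound and tends to that bound as $\kappa\to\infty$. For clusters of fixed shape and relative width $\delta\to0$, multiplicities are counted up to $k$ when $\delta^{-2(k-1)}\ll\kappa\ll\delta^{-2k}$. For arbitrarily many values in $[\ell d,d]$ and $\kappa\ge1$, the worst case is $d\log\kappa/(2K(\ell))$ to within $4d$, where $K$ is the complete elliptic integral. On finite horizons, and with an explicit growth factor, the upper bounds extend to piecewise balanced reduction with any positive definite approximate Gramians.

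## 1. Introduction

Let a *switched linear system* (SLS) be given by

$$\dot x(t)=A_{q(t)}x(t)+B_{q(t)}u(t),\qquad x(0)=0,\qquad y(t)=C_{q(t)}x(t). \tag{1.1}$$

Here $x(t)\in\mathbb R^n$, and $q$ belongs to the set $\mathcal S$ of right-continuous signals with values in $\{1,\dots,M\}$ and locally finitely many jumps. Balanced truncation builds a *reduced-order model* (ROM) from Gramians $P,Q\succ0$ that satisfy the *linear matrix inequalities* (LMIs)

$$A_jP+PA_j^{\mathsf T}+B_jB_j^{\mathsf T}\preceq-2\alpha P,\qquad A_j^{\mathsf T}Q+QA_j+C_j^{\mathsf T}C_j\preceq-2\alpha Q \tag{1.2}$$

for all $j$ and some $\alpha\ge0$. If $\Lambda$ is the *set* of neglected singular values, the output $\tilde y$ of the ROM obeys

$$\|y-\tilde y\|_{L_2}\le 2\Big(\sum_{\sigma\in\Lambda}\sigma\Big)\|u\|_{L_2}; \tag{1.3}$$

see [15, Thm. 6] and [12, Thm. 2.4].

Manucci and Unger [12] study this procedure when the Gramians come from inexactly solved generalized Lyapunov equations. They also exploit the absence of multiplicities in (1.3): vanishing singular values are lifted to the solver tolerance, and the resulting repeated value is counted once [12, Rem. 4.4].

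These two themes are in tension. An arbitrarily small error in the Gramians can split a value of multiplicity $1000$, which multiplies its contribution to (1.3) by about $1000$. We therefore ask: *how many times must a nearly repeated singular value be counted?*

The singular values alone cannot decide this, because (1.3) is attained for every finite $\Lambda$, however close its elements are [11, 17]. We show that one additional number, measuring stiffness, leads to an exact answer.

### 1.1. Main contributions

The first three results assume (1.2) with $\alpha>0$. They use the stiffness number $\kappa$ from (2.1) and the convex minimization problem $\mathcal E(\Lambda,\kappa)$ from (2.2).

1. For every finite $\Lambda$, every $\kappa>0$ and every reduced order, the worst-case error is exactly $\mathcal E(\Lambda,\kappa)$ (Theorem 3.2).

2. Let values $\mu_l$ of multiplicities $m_l$ split into clusters of fixed shape and relative width $\delta\to0$. If $\delta^{-2(k-1)}\ll\kappa\ll\delta^{-2k}$, the worst-case error tends to
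$$2\sum_l\min\{m_l,k\}\,\mu_l$$
(Theorem 4.3). For a single cluster we also find the transition from $k$ to $k+1$. Corollary 4.1 gives a non-asymptotic bound for inexact Gramians.

3. For neglected values in an interval $[\ell d,d]$ and $\kappa\ge1$, we determine the worst case over all dimensions to within $4d$ (Theorem 4.4).

4. For the *piecewise balanced reduction* (PBR) of [12], we obtain a corresponding a priori upper bound on finite horizons. It allows violated LMIs, at the price of an explicit growth factor (Theorem 5.1). We do not claim that this factor is sharp.

### 1.2. Literature review and state-of-the-art

For one mode, (1.3) is due to Enns [4] and Glover [5]. Hinrichsen and Pritchard [9] used Lyapunov inequalities to improve the discrete-time bound. Equality and lower bounds for symmetric and related systems are studied in [11, 14, 17]. Our extremal systems are shifted versions of the balanced canonical form [13] used in [17]. Zhang and Li [20] estimate how the ROM changes under Gramian errors, given a gap at the truncation index.

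For SLS, common Gramians are treated in [15, 16]. Bounds for mode-dependent Gramians appear in [6], for slow switching, and in [7], under additional inequalities for the state transitions. Time-varying singular values are treated in [18]. The bound for PBR in [12], also used in [10], contains terms that depend on the trajectories. All these bounds add one contribution for each truncated value. We know of no earlier exact worst-case formula that accounts for the spacing of the values.

Several of our tools are classical. The Schur complement representation of the error goes back to [4]. Our symmetrization of a nonsymmetric form is in the spirit of the Cherkaev–Gibiansky variational principles [2]. Zolotarev's rational functions are standard for the ADI iteration and for singular value decay [1, 19]. There they act on the spectrum of the system matrix, whereas we apply them to the spectrum of the Gramian.

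### 1.3. Organization of the manuscript

Section 2 introduces $\kappa$ and $\mathcal E$. Section 3 proves the exact formula, and Section 4 evaluates it for clusters. Section 5 treats PBR. Longer proofs are collected in Appendix A.

### 1.4. Notation

We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the $L_2$ norm of a function, and $\langle\cdot,\cdot\rangle$ is the $L_2$ inner product. Function spaces are real and logarithms are natural.

## 2. Preliminaries

### 2.1. Balanced truncation and stiffness

**Assumption 2.1.** The matrices $P,Q\succ0$ satisfy (1.2) for all $j$, with $\alpha>0$.

Such an $\alpha$ exists whenever the usual LMIs hold strictly. Non-strict and violated LMIs are covered in Section 5.

Choose coordinates in which $P=Q=\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$ is diagonal with nonincreasing entries, where $\Sigma_1$ has size $r$ and $0\le r<n$. The entries are the square roots of the eigenvalues of $PQ$. Partition the system matrices accordingly. The ROM has the modes $(A_{j,11},B_{j,1},C_{j,1})$, and $\tilde y=0$ if $r=0$. Its error is

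$$\operatorname{err}:=\sup_{q\in\mathcal S}\ \sup_{u\ne0}\ \frac{\|y-\tilde y\|_{L_2(0,\infty)}}{\|u\|_{L_2(0,\infty)}}.$$

Set

$$\beta:=\max_j\max\big\{\|\Sigma_2^{-1/2}B_{j,2}\|,\ \|C_{j,2}\Sigma_2^{-1/2}\|\big\},$$

$$\gamma:=\max_j\max\big\{\|\Sigma_2^{-1/2}A_{j,21}\Sigma_1^{1/2}\|,\ \|\Sigma_1^{1/2}A_{j,12}\Sigma_2^{-1/2}\|\big\}.$$

The *stiffness* of the truncation is

$$\kappa:=\Big(\frac{\beta}{\sqrt\alpha}+\frac{\gamma}{\sqrt2\,\alpha}\Big)^2. \tag{2.1}$$

**Remark 2.2.** Let $L$ be the largest of the norms $\|P^{-1/2}A_jP^{1/2}\|$ and $\|Q^{1/2}A_jQ^{-1/2}\|$, which do not depend on the coordinates. Then $\gamma\le L$, and (1.2) gives $\beta^2\le2(L-\alpha)\le L^2/(2\alpha)$. Hence $\kappa\le2(L/\alpha)^2$. The stiffness is thus controlled by the ratio of the fastest rate to the guaranteed decay rate, regardless of $r$ and of singular value gaps.

### 2.2. An extremal problem

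For $h\in L_2(0,\infty)$ and a nonempty compact set $\Lambda\subset(0,\infty)$, put

$$\phi_h(z):=1-\int_0^\infty e^{-z\tau}h(\tau)\,d\tau,\qquad [h]_\Lambda:=\max_{\sigma\in\Lambda}\sqrt\sigma\,|\phi_h(\sigma)|,$$

and define

$$\mathcal E(\Lambda,\kappa):=\inf_{h\in L_2(0,\infty)}\big\{\|h\|^2+\kappa\,[h]_\Lambda^2\big\}. \tag{2.2}$$

This quantity is nondecreasing in both arguments. Replacing $h(\tau)$ by $ch(c\tau)$ shows that $\mathcal E(c\Lambda,\kappa)=c\,\mathcal E(\Lambda,\kappa)$ for $c>0$.

If $\phi_h$ is rational, then Parseval's identity and Fourier inversion of $h(|\tau|)$ at $\tau=0$ give

$$\frac1{2\pi}\int_{\mathbb R}\big(|\phi_h(i\omega)|^2-1\big)\,d\omega=\|h\|^2-h(0). \tag{2.3}$$

**Proposition 2.3.** *Let $\kappa>0$. For any nodes $\mu_1,\dots,\mu_k>0$, repetitions allowed,*

$$\mathcal E(\Lambda,\kappa)\le2\sum_i\mu_i+\kappa\max_{\sigma\in\Lambda}\ \sigma\prod_i\Big(\frac{\sigma-\mu_i}{\sigma+\mu_i}\Big)^2. \tag{2.4}$$

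*If the nodes are distinct and lie in $\Lambda$, then*

$$\mathcal E(\Lambda,\kappa)\ge2\sum_i\mu_i-\frac4\kappa\Big(\sum_i\sqrt{\mu_i}\prod_{j\ne i}\Big|\frac{\mu_i+\mu_j}{\mu_i-\mu_j}\Big|\Big)^2. \tag{2.5}$$

*Proof.* Define $h_0$ by $\phi_{h_0}(z)=\prod_i(z-\mu_i)/(z+\mu_i)$. Expansion at infinity gives $h_0(0)=2\sum_i\mu_i$. Since $|\phi_{h_0}|=1$ on the imaginary axis, (2.3) yields $\|h_0\|^2=2\sum_i\mu_i$. This proves (2.4).

Now let $g=\sum_i\nu_ie^{-\mu_i\tau}$ with $\mu_i\in\Lambda$. Every $h$ satisfies

$$\|h\|^2\ge2\langle h,g\rangle-\|g\|^2=2g(0)-\|g\|^2-2\sum_i\nu_i\phi_h(\mu_i).$$

Use $|\phi_h(\mu_i)|\le[h]_\Lambda/\sqrt{\mu_i}$, add $\kappa[h]_\Lambda^2$, and complete the square. This gives

$$\mathcal E(\Lambda,\kappa)\ge2g(0)-\|g\|^2-\frac1\kappa\Big(\sum_i\frac{|\nu_i|}{\sqrt{\mu_i}}\Big)^2. \tag{2.6}$$

For distinct nodes, partial fractions show that $h_0$ has the form of $g$, with

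$$\nu_i=2\mu_i\prod_{j\ne i}\frac{\mu_i+\mu_j}{\mu_i-\mu_j}. \tag{2.7}$$

Taking $g=h_0$ proves (2.5). ∎

For finite $\Lambda$, take all its elements as nodes. It follows that $\mathcal E(\Lambda,\kappa)\le2\sum_{\sigma\in\Lambda}\sigma$, with convergence to this value as $\kappa\to\infty$.

## 3. The exact worst-case error

### 3.1. An estimate for piecewise balanced systems

We state the basic estimate for systems with state transitions, so that it also applies to PBR. Let $0=t_0<\dots<t_{N+1}=T$ and consider

$$\dot x=A(t)x+B(t)u,\qquad x(0)=0,\qquad x(t_i^+)=J_ix(t_i^-),\qquad y=C(t)x, \tag{3.1}$$

with bounded measurable coefficients and $i=1,\dots,N$. Let $\Sigma(t)=\operatorname{diag}(\Sigma_1,\Sigma_2)\succ0$ be diagonal. We require $\Sigma$ and its block sizes to be constant on each subinterval. The truncated system has the coefficients $A_{11},B_1,C_1,J_{i,11}$ and the output $\tilde y$. Define $\beta$ and $\gamma$ as in Section 2.1, with essential suprema over $t$.

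**Lemma 3.1.** *Suppose that $(A(t),B(t),C(t))$ satisfies (1.2) almost everywhere, with $P=Q=\Sigma(t)$ and $\alpha>0$. Suppose also that, for some $\chi\in[0,1)$ and all $i$,*

$$\|\Sigma(t_i^+)^{-1/2}J_i\Sigma(t_i^-)^{1/2}\|\le\chi,\qquad\|\Sigma(t_i^+)^{1/2}J_i\Sigma(t_i^-)^{-1/2}\|\le\chi.$$

*Let $\Lambda$ contain the diagonal entries of $\Sigma_2(t)$ for all $t$, and put*

$$\kappa_\chi:=\Big(\frac\beta{\sqrt\alpha}+\frac1{\sqrt2}\max\Big\{\frac\gamma\alpha,\frac{2\chi}{1-\chi}\Big\}\Big)^2. \tag{3.2}$$

*Then $\|y-\tilde y\|_{L_2(0,T)}\le\mathcal E(\Lambda,\kappa_\chi)\|u\|_{L_2(0,T)}$.*

The proof is in Appendix A.1. Unlike the usual argument, it removes all neglected states at once. It eliminates the retained states, adds the two Lyapunov inequalities, and reads the sum with the roles exchanged: $-\Sigma_2$ generates the dynamics, and the symmetric part of the Schur complement acts as the Gramian.

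### 3.2. The worst case

**Theorem 3.2 (Exact worst-case error).** *Let $\Lambda\subset(0,\infty)$ be finite and nonempty, and let $\kappa>0$.*

*(i) Under Assumption 2.1, if the neglected singular values lie in $\Lambda$ and the stiffness is at most $\kappa$, then $\operatorname{err}\le\mathcal E(\Lambda,\kappa)$.*

*(ii) For every $r\ge0$ and $M\ge1$, there is an SLS of dimension $r+|\Lambda|$, with Gramians satisfying Assumption 2.1, whose truncation to order $r$ has neglected set $\Lambda$, stiffness $\kappa$, and $\operatorname{err}=\mathcal E(\Lambda,\kappa)$.*

*Proof.* For (i), fix $q$ and apply Lemma 3.1 with $N=0$ and $\chi=0$. Then let $T\to\infty$.

For (ii), first let $r=0$. Write $\Lambda=\{\sigma_1,\sigma_2,\dots\}$ in decreasing order and put $\Sigma=\operatorname{diag}(\sigma_i)$. Orthogonal projection of $h$ onto the span of the functions $e^{-\sigma_i\tau}$ preserves every $\phi_h(\sigma_i)$ and does not increase $\|h\|$. Thus (2.2) is a coercive finite-dimensional problem and has a minimizer $h_*$.

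The objective is the maximum of finitely many smooth convex functions. Its optimality condition provides weights $w_i\ge0$ with sum one, supported on the active indices, such that $h_*$ minimizes

$$\|h\|^2+\kappa\sum_iw_i\sigma_i\phi_h(\sigma_i)^2.$$

The minimum value is again $\mathcal E(\Lambda,\kappa)$. Define

$$b_i:=\sqrt{\kappa w_i\sigma_i},\qquad Fh:=\int_0^\infty e^{-\tau\Sigma}b\,h(\tau)\,d\tau,\qquad H:=FF^*=\Big[\frac{b_ib_j}{\sigma_i+\sigma_j}\Big]_{i,j}.$$

The formula for regularized least squares gives

$$\mathcal E(\Lambda,\kappa)=\min_h\big\{\|h\|^2+|b-Fh|^2\big\}=b^{\mathsf T}(I+H)^{-1}b.$$

Let every mode be $A=-I-H$, $B=b$, $C=b^{\mathsf T}$. Since $H\Sigma+\Sigma H=bb^{\mathsf T}$, the LMIs (1.2) hold with equality for $P=Q=\Sigma$ and $\alpha=1$. Moreover $\gamma=0$ and $\beta^2=b^{\mathsf T}\Sigma^{-1}b=\kappa$. The $L_2$ gain is at least the value of the transfer function at zero, which is $b^{\mathsf T}(I+H)^{-1}b$. Together with (i), this proves equality.

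For $r>0$, adjoin an $r$-dimensional balanced system on separate inputs and outputs. Choose it to satisfy (1.2) with $\alpha=1$ and to have singular values above $\max\Lambda$. This changes neither the stiffness nor the error. ∎

**Remark 3.3.** The extremal systems have identical modes, so switching does not increase the worst case at given $\Lambda$ and $\kappa$. Exactness refers to this class of systems and Gramians. An individual system can have a much smaller error.

## 4. The cost of a cluster

### 4.1. Inexact Gramians

**Corollary 4.1.** *Let $P_0,Q_0\succ0$, and let $\mu_1>\dots>\mu_N$ be the distinct values among the $n-r$ smallest singular values of this pair. Let $P,Q$ satisfy Assumption 2.1 and*

$$e^{-\delta}P_0\preceq P\preceq e^{\delta}P_0,\qquad e^{-\delta}Q_0\preceq Q\preceq e^{\delta}Q_0.$$

*If the truncation based on $P,Q$ has stiffness $\kappa$, then for every integer $k\ge1$,*

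$$\operatorname{err}\le2k\sum_{l=1}^N\mu_l+\kappa\,e^{\delta}\mu_1\Big(\frac\delta2\Big)^{2k}.$$

*Proof.* The ordered eigenvalues of $PQ$ are monotone in each factor. Hence every neglected value $\sigma$ lies in some interval $[e^{-\delta}\mu_l,e^\delta\mu_l]$, on which $|\sigma-\mu_l|/(\sigma+\mu_l)\le\tanh(\delta/2)\le\delta/2$. Apply Theorem 3.2 and (2.4), using each $\mu_l$ as a node $k$ times. ∎

**Remark 4.2.** Suppose that the neglected part consists of one value $\mu$ of multiplicity $1000$, and that an error $\delta=10^{-8}$ splits it completely. Then (1.3) gives about $2000\mu$. Corollary 4.1 gives less than $2.01\mu$ if $\kappa\le10^{14}$, and less than $4.01\mu$ if $\kappa\le10^{30}$.

### 4.2. Narrow clusters

The integer $k$ in Corollary 4.1 reflects the true behavior of the worst case, which rises in steps.

**Theorem 4.3 (Effective multiplicity).** *Fix distinct $\mu_1,\dots,\mu_N>0$, an integer $k\ge1$, and finite sets $\Theta_l\subset\mathbb R$ with $m_l\ge1$ elements. Put*

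$$\Lambda_\delta:=\{\mu_l(1+\delta\theta):\ \theta\in\Theta_l,\ 1\le l\le N\},$$

*and let $\delta\downarrow0$ with $\kappa=\kappa(\delta)$.*

*(i) If $\kappa\delta^{2k-2}\to\infty$ and $\kappa\delta^{2k}\to0$, then*

$$\mathcal E(\Lambda_\delta,\kappa)\to2\sum_{l=1}^N\min\{m_l,k\}\,\mu_l.$$

*(ii) Let $N=1$ and $m_1>k$. Let $c_k$ be the least maximum modulus on $\Theta_1$ of a real monic polynomial of degree $k$. If $\kappa c_k^2(\delta/2)^{2k}\to\lambda\in(0,\infty)$, then*

$$\mathcal E(\Lambda_\delta,\kappa)\to2\mu_1\Big(k+\frac\lambda{2+\lambda}\Big).$$

*Proof.* For (i), choose $\min\{m_l,k\}$ points from the $l$-th cluster and use them as nodes in both (2.4) and (2.5). Twice their sum tends to the stated limit.

A point of $\Lambda_\delta$ is either a node or lies within $O(\delta)$ of $k$ nodes. Thus the last term of (2.4) is $O(\kappa\delta^{2k})$. Each product in (2.5) has at most $k-1$ factors of order $\delta^{-1}$, and its other factors are bounded. Thus the last term of (2.5) is $O(\kappa^{-1}\delta^{2-2k})$. Both terms tend to zero.

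Part (ii) is proved in Appendix A.2. ∎

In particular, counting once is asymptotically safe when $\kappa\delta^2\to0$. If some cluster has at least two members and $\kappa\delta^2\to\infty$, it is not, as (2.5) shows with two nodes in that cluster and one in each of the others.

### 4.3. Clusters of arbitrary width

For $0<\ell<1$, let

$$K=K(\ell):=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-\ell^2t^2)}},\qquad K':=K\big(\sqrt{1-\ell^2}\big).$$

**Theorem 4.4.** *Let $d>0$, $0<\ell<1$ and $\kappa\ge1$. Consider all truncations, in any dimension, that satisfy Assumption 2.1, have stiffness at most $\kappa$, and neglect only values in $[\ell d,d]$. The supremum of their errors is $\mathcal E([\ell d,d],\kappa)$, and*

$$\Big|\mathcal E([\ell d,d],\kappa)-\frac{d\log\kappa}{2K(\ell)}\Big|\le4d.$$

The proof is in Appendix A.3. Since $2K(1-\delta)=\log(8/\delta)+o(1)$ as $\delta\to0$, the slope agrees to leading order with the average slope of the steps in Theorem 4.3. Several clusters can be bounded together by combining their nodes in (2.4), because every factor there is at most one.

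## 5. Piecewise balanced reduction with inexact Gramians

PBR [12] uses one pair $P_j,Q_j\succ0$ for each mode. Choose $\bar V_j$ with $P_j=\bar V_j\Sigma_j\bar V_j^{\mathsf T}$ and $\bar V_j^{\mathsf T}Q_j\bar V_j=\Sigma_j$, where $\Sigma_j$ is diagonal. Let $V_j$ and $W_j$ consist of the first $r_j<n$ columns of $\bar V_j$ and $\bar V_j^{-\mathsf T}$. The ROM has the modes $(W_j^{\mathsf T}A_jV_j,W_j^{\mathsf T}B_j,C_jV_j)$. At a switch from $i$ to $j$, its state is multiplied by $W_j^{\mathsf T}V_i$.

For any such matrices there are $\eta\in\mathbb R$ and $\rho\ge1$ such that, for all $i,j$,

$$\begin{aligned}A_jP_j+P_jA_j^{\mathsf T}+B_jB_j^{\mathsf T}&\preceq2\eta P_j,&\qquad P_i&\preceq\rho^2P_j,\\ A_j^{\mathsf T}Q_j+Q_jA_j+C_j^{\mathsf T}C_j&\preceq2\eta Q_j,&Q_i&\preceq\rho^2Q_j.\end{aligned}\tag{5.1}$$

A positive $\eta$ allows violated LMIs. Let $\Lambda$ collect the neglected values of all modes. Compute $\beta$ and $\gamma$ with each mode in its own balanced coordinates. Write $n_q(s,t)$ for the number of switches in $(s,t]$.

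**Theorem 5.1 (A priori bound for PBR).** *Assume (5.1), and choose any $\alpha>0$ and $\chi\in(0,1)$. For every $q\in\mathcal S$ and $0<T<\infty$,*

$$\|y-\tilde y\|_{L_2(0,T)}\le\Omega\,\mathcal E(\Lambda,\kappa_\chi)\,\|u\|_{L_2(0,T)},\qquad\Omega:=\sup_{0\le s\le t\le T}e^{(\eta+\alpha)(t-s)}\Big(\frac\rho\chi\Big)^{n_q(s,t)}.$$

*If all modes share their Gramians and projection matrices, the bound also holds with $\Omega=e^{T\max\{0,\eta+\alpha\}}$ and with (2.1) in place of $\kappa_\chi$.*

*Proof.* Put

$$\omega(t):=\sup_{0\le s\le t}e^{(\eta+\alpha)(t-s)}(\rho/\chi)^{n_q(s,t)}\in[1,\Omega].$$

Between switches, $\omega$ is Lipschitz and $\dot\omega\ge(\eta+\alpha)\omega$ almost everywhere. At a switch it is multiplied by $\rho/\chi$.

Use the state $\sqrt\Omega\,\omega^{-1}\bar V_q^{-1}x$, and let bars denote balanced matrices. We obtain (3.1) with

$$A=\bar A_q-\frac{\dot\omega}\omega I,\qquad B=\frac{\sqrt\Omega}\omega\bar B_q,\qquad C=\frac\omega{\sqrt\Omega}\bar C_q,$$

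and with the transition $(\chi/\rho)\bar V_j^{-1}\bar V_i$ at a switch from $i$ to $j$. Scalar rescaling commutes with truncation, so the truncated system has the PBR output.

Take $\Sigma(t)=\Omega\Sigma_{q(t)}$. We have $BB^{\mathsf T}\preceq\Omega\bar B_q\bar B_q^{\mathsf T}$ and $C^{\mathsf T}C\preceq\Omega\bar C_q^{\mathsf T}\bar C_q$. Hence the left column of (5.1) gives (1.2) with margin $\alpha$. The right column gives the two transition bounds of Lemma 3.1. The number $\gamma$ is unchanged, and $\beta$ does not increase. The lemma therefore yields the bound $\mathcal E(\Omega\Lambda,\kappa_\chi)=\Omega\,\mathcal E(\Lambda,\kappa_\chi)$.

For shared matrices, repeat the argument without breakpoints, using $\chi=0$ and $\omega(t)=e^{t\max\{0,\eta+\alpha\}}$. ∎

**Remark 5.2.** Suppose that $\eta+\alpha<0$ and that $q$ has an average dwell time in the sense of [8], namely $n_q(s,t)\le N_0+(t-s)/\tau_a$. If $\tau_a\ge\log(\rho/\chi)/|\eta+\alpha|$, then $\Omega\le(\rho/\chi)^{N_0}$ for every $T$. For shared matrices and $\eta=0$, letting $\alpha\to0$ in Theorem 5.1 recovers (1.3).

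## 6. Conclusions and perspectives

For common Gramians with a decay margin, we determined the worst-case truncation error at given neglected singular values and given stiffness. The classical bound is its limit for infinite stiffness. At finite stiffness, a narrow cluster is counted an integer number of times, except in the transition ranges. This justifies counting a perturbed multiple value once when $\kappa\delta^2$ is small, and shows what must replace that rule otherwise.

The extremal systems have $\gamma=0$. We have not determined the exact worst case when $\beta$ and $\gamma$ are prescribed separately, nor the optimal growth factor for PBR.

## References

1. B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 2017.
2. A. V. Cherkaev and L. V. Gibiansky. Variational principles for complex conductivity, viscoelasticity, and similar problems in media with complex moduli. *J. Math. Phys.* 35, 1994.
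3. *NIST Digital Library of Mathematical Functions*, §22.11.
4. D. F. Enns. Model reduction with balanced realizations: an error bound and a frequency weighted generalization. *Proc. IEEE CDC*, 1984.
5. K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control* 39, 1984.
6. I. V. Gosea, M. Petreczky, A. C. Antoulas, and C. Fiter. Balanced truncation for linear switched systems. arXiv:1712.02158.
7. I. V. Gosea, M. Petreczky, J. Leth, R. Wisniewski, and A. C. Antoulas. Model reduction of linear hybrid systems. arXiv:2003.07954.
8. J. P. Hespanha and A. S. Morse. Stability of switched systems with average dwell-time. *Proc. IEEE CDC*, 1999.
9. D. Hinrichsen and A. J. Pritchard. An improved error estimate for reduced-order models of discrete-time systems. *IEEE Trans. Automat. Control* 35, 1990.
10. M. Kartmann, M. Manucci, B. Unger, and S. Volkwein. Balancing-based model reduction for output-constrained optimal control of switched linear systems. arXiv:2611.18424.
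11. W. Q. Liu, V. Sreeram, and K. L. Teo. Model reduction for state-space symmetric systems. *Systems Control Lett.* 34, 1998.
12. M. Manucci and B. Unger. Model reduction for switched linear systems via generalized Lyapunov equations. arXiv preprint, January 2026.
13. R. J. Ober. Balanced realizations: canonical form, parametrization, model reduction. *Int. J. Control* 46, 1987.
14. M. R. Opmeer and T. Reis. A lower bound for the balanced truncation error for MIMO systems. *IEEE Trans. Automat. Control* 60, 2015.
15. M. Petreczky, R. Wisniewski, and J. Leth. Balanced truncation for linear switched systems. *Nonlinear Anal. Hybrid Syst.* 10, 2013.
16. I. Pontes Duff, S. Grundel, and P. Benner. New Gramians for linear switched systems: reachability, observability, and model reduction. arXiv:1806.00406.
17. S. Reiter, T. Damm, M. Embree, and S. Gugercin. On the balanced truncation error bound and sign parameters from arrowhead realizations. arXiv:2011.07170.
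18. H. Sandberg and A. Rantzer. Balanced truncation of linear time-varying systems. *IEEE Trans. Automat. Control* 49, 2004.
19. E. Wachspress. *The ADI Model Problem*. Springer, 2013.
20. L.-H. Zhang and R.-C. Li. Quality of approximate balanced truncation. arXiv:2406.05665.

## Appendix A. Technical proofs

### A.1. Proof of Lemma 3.1

**Step 1: energy inequalities.** Let $\mathcal V$ be the space of $\mathbb R^n$-valued functions that are $H^1$ on each subinterval, with no boundary or continuity conditions. Split $\mathcal V=\mathcal V_1\oplus\mathcal V_2$ into retained and neglected components, and write $w_i^\pm=w(t_i^\pm)$. We use the bilinear form of discontinuous Galerkin time stepping,

$$a(x,p):=\int_0^Tp^{\mathsf T}(\dot x-Ax)\,dt+p(0)^{\mathsf T}x(0)+\sum_{i=1}^N(p_i^+)^{\mathsf T}(x_i^+-J_ix_i^-).$$

Integration by parts gives

$$a(x,p)=-\int_0^Tx^{\mathsf T}(\dot p+A^{\mathsf T}p)\,dt+x(T)^{\mathsf T}p(T)+\sum_{i=1}^N(x_i^-)^{\mathsf T}(p_i^--J_i^{\mathsf T}p_i^+).$$

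Define

$$\|w\|_*^2:=\alpha\|w\|^2+\frac{1-\chi}2\sum_{i=1}^N\big(|w_i^+|^2+|w_i^-|^2\big).$$

With $\hat w=\Sigma^{1/2}w$ and $\hat J_i=\Sigma(t_i^+)^{1/2}J_i\Sigma(t_i^-)^{-1/2}$, we compute

$$\begin{aligned}2a(w,\Sigma w)={}&-\int_0^Tw^{\mathsf T}(A^{\mathsf T}\Sigma+\Sigma A)w\,dt+|\hat w(0)|^2+|\hat w(T)|^2\\&+\sum_i\big(|\hat w_i^+|^2+|\hat w_i^-|^2-2(\hat w_i^+)^{\mathsf T}\hat J_i\hat w_i^-\big).\end{aligned}$$

The same formula holds for $2a(\Sigma w,w)$, with $A\Sigma+\Sigma A^{\mathsf T}$ in the integral and $\Sigma(t_i^+)^{-1/2}J_i\Sigma(t_i^-)^{1/2}$ in place of $\hat J_i$. The hypotheses therefore imply, for all $w\in\mathcal V$,

$$2a(\Sigma w,w)\ge\|B^{\mathsf T}w\|^2+2\|\Sigma^{1/2}w\|_*^2,\qquad2a(w,\Sigma w)\ge\|Cw\|^2+2\|\Sigma^{1/2}w\|_*^2. \tag{A.1}$$

**Step 2: elimination of the retained states.** Fix an input $u$ and an output test function $v$, both of unit norm. It suffices to bound $e:=\langle v,y-\tilde y\rangle$.

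The state $x$ and the adjoint state $p$ are determined by

$$a(x,w)=\langle u,B^{\mathsf T}w\rangle,\qquad a(w,p)=\langle v,Cw\rangle\qquad(w\in\mathcal V).$$

Their reduced counterparts $\tilde x,\tilde p\in\mathcal V_1$ satisfy the same equations for $w\in\mathcal V_1$.

For $w\in\mathcal V_2$, define $Ew,E'w\in w+\mathcal V_1$ by requiring $a(Ew,\cdot)=0$ and $a(\cdot,E'w)=0$ on $\mathcal V_1$. These are uniquely solvable forward and backward initial value problems. In particular, $x-\tilde x=Ex_2$ and $p-\tilde p=E'p_2$.

On $\mathcal V_2$, define the Schur complement $s(w,w'):=a(Ew,E'w')$ and the functionals

$$f(w):=s(x_2,w)=\langle u,B^{\mathsf T}E'w\rangle,\qquad g(w):=s(w,p_2)=\langle v,CEw\rangle,\qquad\psi:=\frac{f+g}2.$$

Then $e=g(x_2)=s(x_2,p_2)$.

Multiplication by $\Sigma$ preserves $\mathcal V_1$ and $\mathcal V_2$. Hence $s(\Sigma w,w)=a(\Sigma E'w,E'w)$ and $s(w,\Sigma w)=a(Ew,\Sigma Ew)$. From (A.1) and $(f^2+g^2)/2\ge\psi^2$ we obtain

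$$s(\Sigma w,w)+s(w,\Sigma w)\ge\psi(w)^2+2\|\Sigma^{1/2}w\|_*^2\qquad(w\in\mathcal V_2). \tag{A.2}$$

**Step 3: integration along the Gramian.** Put $w_\tau=e^{-\tau\Sigma}w$. This is a finite sum of fixed elements of $\mathcal V_2$ multiplied by decaying exponentials in $\tau$. Applied to $w_\tau$, inequality (A.2) reads

$$-\frac d{d\tau}\big(s(w_\tau,w_\tau)-\|w_\tau\|_*^2\big)\ge\psi(w_\tau)^2.$$

Integration gives

$$s(w,w)\ge\int_0^\infty\psi(w_\tau)^2\,d\tau+\|w\|_*^2. \tag{A.3}$$

**Step 4: the size of $\psi$.** Insert $w=\Sigma^{-1}\tilde x$ into the first inequality of (A.1). This gives

$$2\|\Sigma^{-1/2}\tilde x\|_*^2\le2\langle u,B^{\mathsf T}w\rangle-\|B^{\mathsf T}w\|^2\le1.$$

The second inequality gives $2\|\Sigma^{-1/2}\tilde p\|_*^2\le1$ in the same way. For $w\in\mathcal V_2$, identified with its neglected block, we have

$$f(w)=a(x-\tilde x,w)=\int_0^Tw^{\mathsf T}(B_2u+A_{21}\tilde x)\,dt+\sum_i(w_i^+)^{\mathsf T}J_{i,21}\tilde x_i^-,$$

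$$g(w)=a(w,p-\tilde p)=\int_0^T(v^{\mathsf T}C_2+\tilde p^{\mathsf T}A_{12})w\,dt+\sum_i(\tilde p_i^+)^{\mathsf T}J_{i,12}w_i^-.$$

Insert the factors $\Sigma^{\pm1/2}$. The weighted blocks of $B$ and $C$ have norm at most $\beta$, those of $A$ at most $\gamma$, and those of $J_i$ at most $\chi$. By the Cauchy–Schwarz inequality and (3.2), both $|f(w)|$ and $|g(w)|$ are at most $\sqrt{\kappa_\chi}\,\|\Sigma^{1/2}w\|_*$. Hence

$$|\psi(w)|\le\sqrt{\kappa_\chi}\,\|\Sigma^{1/2}w\|_*. \tag{A.4}$$

**Step 5: conclusion.** Let $\xi=(x_2+p_2)/2$. Since $x_2-\xi=-(p_2-\xi)$, inequality (A.3) gives $s(x_2-\xi,p_2-\xi)\le0$. Expanding this yields

$$e\le2\psi(\xi)-s(\xi,\xi).$$

For any $h\in L_2(0,\infty)$ we have $\xi=\int_0^\infty h(\tau)\xi_\tau\,d\tau+\phi_h(\Sigma)\xi$. Moreover $\|\Sigma^{1/2}\phi_h(\Sigma)\xi\|_*\le[h]_\Lambda\|\xi\|_*$. By (A.3) and (A.4),

$$\begin{aligned}e&\le\int_0^\infty\big(2h(\tau)\psi(\xi_\tau)-\psi(\xi_\tau)^2\big)\,d\tau+2\sqrt{\kappa_\chi}\,[h]_\Lambda\|\xi\|_*-\|\xi\|_*^2\\&\le\|h\|^2+\kappa_\chi[h]_\Lambda^2.\end{aligned}$$

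Take the infimum over $h$ and the supremum over $u$ and $v$. ∎

### A.2. Proof of Theorem 4.3(ii)

Write $\mu=\mu_1$ and $t=\lambda/(2+\lambda)$, so that $\lambda(1-t)=2t$. By Chebyshev's alternation theorem, the extremal monic polynomial $p$ takes the values $\pm c_k$ alternately at $k+1$ points $\theta_1<\dots<\theta_{k+1}$ of $\Theta_1$. Its zeros are therefore real. Its $k$-th divided difference equals one, which gives

$$\sum_i\prod_{j\ne i}|\theta_i-\theta_j|^{-1}=c_k^{-1}. \tag{A.5}$$

Consider nodes $z_1,\dots,z_{k+1}$ tending to $\mu$. Let $h_0$ and $h_1$ be the functions constructed in Proposition 2.3 from the first $k$ nodes and from all nodes, respectively. The Laplace transform of $h_1-h_0$ is $2z_{k+1}\phi_{h_0}(z)/(z+z_{k+1})$. Thus

$$\|h_1-h_0\|^2=2z_{k+1}=\|h_1\|^2-\|h_0\|^2,$$

so $h_1-h_0$ is orthogonal to $h_0$. For $h_t=h_0+t(h_1-h_0)$ we obtain

$$\|h_t\|^2\to2\mu(k+t^2),\qquad h_t(0)\to2\mu(k+t),\qquad\phi_{h_t}(z)=\phi_{h_0}(z)\Big(1-\frac{2tz_{k+1}}{z+z_{k+1}}\Big).$$

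For the upper bound, take $z_i=\mu(1+\delta\zeta_i)$, where $\zeta_1,\dots,\zeta_k$ are the zeros of $p$, and $z_{k+1}=\mu$. Then $\phi_{h_0}(\mu(1+\delta\theta))=(\delta/2)^k(p(\theta)+o(1))$. Inserting $h_t$ into (2.2) gives

$$\limsup\mathcal E(\Lambda_\delta,\kappa)\le2\mu(k+t^2)+\mu\lambda(1-t)^2=2\mu(k+t).$$

For the lower bound, take $z_i=\mu(1+\delta\theta_i)$ and use $g=h_t$ in (2.6). The coefficients of $h_0$ are $O(\delta^{1-k})$. By (2.7) and (A.5), the coefficients $\nu_i$ of $h_t$ therefore satisfy

$$\sum_i\frac{|\nu_i|}{\sqrt{z_i}}=2t\sqrt\mu\,\Big(\frac2\delta\Big)^k\big(c_k^{-1}+o(1)\big).$$

Consequently

$$\liminf\mathcal E(\Lambda_\delta,\kappa)\ge2\mu(k+2t-t^2)-\frac{4\mu t^2}\lambda=2\mu(k+t).\qquad∎$$

### A.3. Proof of Theorem 4.4

By homogeneity, let $d=1$. Write $I=[\ell,1]$.

**Reduction to $\mathcal E(I,\kappa)$.** By Theorem 3.2, the supremum of the errors is the supremum of $\mathcal E(\Lambda,\kappa)$ over finite $\Lambda\subset I$. This is at most $\mathcal E(I,\kappa)$. If $c$ exceeds that supremum, the sets

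$$\{h:\ \|h\|^2+\kappa\sigma\phi_h(\sigma)^2\le c\},\qquad\sigma\in I,$$

have the finite intersection property. They are closed, bounded and convex, hence weakly compact. They therefore have a common element, and $\mathcal E(I,\kappa)\le c$.

Below we use the numbers $x=k\pi/K'$ with integers $k\ge0$. Their spacing is at most $2$, since $K'\ge\pi/2$.

**Upper bound.** We use Zolotarev's theorem in the following form [1, 19]. For $k\ge1$, the nodes $\mu_i=\operatorname{dn}\big(\frac{2i-1}{2k}K',\sqrt{1-\ell^2}\big)$, $i=1,\dots,k$, satisfy

$$\max_{\sigma\in I}\prod_{i=1}^k\Big(\frac{\sigma-\mu_i}{\sigma+\mu_i}\Big)^2\le4e^{-2\pi kK/K'}=4e^{-2Kx}.$$

To sum the nodes, we use the Fourier series [3]

$$\operatorname{dn}\big(v,\sqrt{1-\ell^2}\big)=\frac\pi{2K'}\Big(1+2\sum_{j\ge1}\frac{\cos(j\pi v/K')}{\cosh(j\pi K/K')}\Big).$$

Only the frequencies $j=2kl$ survive summation over the nodes. Hence

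$$2\sum_i\mu_i=x\Big(1+2\sum_{l\ge1}\frac{(-1)^l}{\cosh(2lKx)}\Big)\le x.$$

By (2.4), $\mathcal E(I,\kappa)\le x+4\kappa e^{-2Kx}$. Choose the least admissible $x\ge\log(8K\kappa)/(2K)$. Since $K\ge\pi/2$, we obtain

$$\mathcal E(I,\kappa)\le\frac{\log\kappa}{2K}+2+\frac{1+\log(8K)}{2K}\le\frac{\log\kappa}{2K}+4.$$

**Lower bound.** On the complement of $I\cup(-I)$, define

$$W(z):=\int_z^\infty\frac{dt}{\sqrt{(t^2-\ell^2)(t^2-1)}},$$

where the root behaves like $t^2$ at infinity. The periods of $W$ are integer multiples of $2iK'$, so $G:=e^{xW}$ is single-valued for every admissible $x$.

Near infinity, $W(z)=1/z+O(z^{-3})$. The differential $dW$ is purely imaginary along the imaginary axis and along $I$, and $W(1)=K$. Thus $G(z)=1+x/z+O(z^{-2})$, with $|G|=1$ on the imaginary axis and $|G|=e^{Kx}$ on both sides of $I$.

By density, it suffices to consider $h$ that are finite sums of decaying exponentials. Then $G\phi_h-1=(x-h(0))/z+O(z^{-2})$. Cauchy's theorem on large right half-discs gives

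$$\frac1\pi\int_{\mathbb R}\operatorname{Re}(G\phi_h-1)(i\omega)\,d\omega=x-h(0)-\operatorname{Re}\frac1{\pi i}\oint_IG\phi_h\,dz,$$

where the last contour runs counterclockwise around $I$.

On the imaginary axis, $2\operatorname{Re}(G\phi_h-1)\le|\phi_h|^2-1$. By (2.3), the left side is therefore at most $\|h\|^2-h(0)$. Shrinking the contour onto $I$ yields

$$\|h\|^2\ge x-\frac2\pi e^{Kx}\int_\ell^1|\phi_h(\sigma)|\,d\sigma\ge x-\frac4\pi e^{Kx}[h]_I.$$

Add $\kappa[h]_I^2$ and complete the square to get

$$\mathcal E(I,\kappa)\ge x-\frac{4e^{2Kx}}{\pi^2\kappa}.$$

Choose the largest admissible $x\le\log\kappa/(2K)$. Then

$$\mathcal E(I,\kappa)\ge\frac{\log\kappa}{2K}-2-\frac4{\pi^2}\ge\frac{\log\kappa}{2K}-4.\qquad∎$$
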